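\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pareto Efficient Fairness in Supervised Learning:\\ From Stationarity to Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is Pareto efficient fair (PEF) if neither its loss nor any of its disparities between groups can be lowered without raising another of these quantities. Kamani, Forsati, Wang and Mahdavi proposed a bilevel descent method for finding one. Their bound, $O(1/T)$ plus an inner-level error, is global for convex objectives and concerns only stationarity otherwise. Fairness objectives are non-convex even for logistic regression, so neither this bound nor its later accelerated versions place the learned model near the Pareto frontier. We prove global guarantees for these non-convex objectives, for linear models and any number of groups. Suppose that each group has its own intercept and, for equalized odds, one slope of its own. Then an accelerated method approaches any prescribed point of the frontier at rate $O(1/T^2)$ in $T$ passes over the data, while meeting prescribed caps on the disparities exactly. The rate is optimal, and with one parameter fewer per group the problem is NP-hard to approximate. We also show that Pareto descent needs only one inner step per iteration and no strong convexity of the inner level. Its last iterate converges globally at rate $O(1/T)$, with no residual error, on a class containing both convex objectives and equality of opportunity.
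\end{abstract}

\section{Introduction}

A classifier used to make decisions about people is judged by its loss and by how differently it treats sensitive groups. These goals usually conflict, and one would like to give up no more of either than is necessary. Kamani et al.~\cite{KFWM} formalize this as Pareto efficiency for the vector made of the loss and of penalized differences between group losses. Their Pareto descent optimizer (\texttt{PDO}) takes $K$ inner steps to choose weights for the objectives and then one outer step along the weighted gradient. Their main result assumes a strongly convex inner level. After $T$ outer steps it gives a bound of order $1/T$, plus a term that decays with $K$ but not with $T$. The quantity bounded is a weighted suboptimality if all objectives are convex~\cite[Theorem~2]{KFWM}, and the mean squared norm of the descent direction otherwise~\cite[Theorem~3]{KFWM}.

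Sharper results are known in both cases. With an exact inner level, convex objectives admit the rates $O(1/T)$~\cite{FVV} and $O(1/T^2)$~\cite{TFY}. For non-convex objectives, single-loop methods reach $\epsilon$-stationarity in $O(\epsilon^{-2})$ steps~\cite{ZXZJ,CMJ}, and this order cannot be improved~\cite{Sampaio}. However, a penalty on the difference of two convex losses is not convex. For the problems that motivated \texttt{PDO}, these results therefore give only stationarity. This leaves a basic question: \emph{can a gradient method provably reach the global fairness--accuracy frontier, and how fast?} Since the frontier is defined by a non-convex problem, we should also ask: \emph{what must the model class provide for this to be possible?}

The closest global result we know is due to Khalili et al.~\cite{KZA}. They equalize the overall losses of two groups by solving a sequence of convex programs. They assume strict convexity and that each group is the better-off one at its own optimum. Other approaches replace the fairness constraint by a linear proxy~\cite{Donini}, or return a randomized classifier using an oracle for cost-sensitive classification~\cite{Agarwal}.

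\paragraph{Contributions.} We answer both questions for models that are linear in their parameters, and for all three fairness notions treated in~\cite{KFWM}.
\begin{itemize}
\item We show that one or two private parameters per group make the non-convex problem exactly equivalent to a convex one (Theorem~\ref{thm:exact}). Our main result, Theorem~\ref{thm:main}, is the resulting global bound $2\Lambda R^2/(T+1)^2$. Here $\Lambda$ is the smoothness constant of the group losses and $R$ is the distance to the target model. The bound involves neither the number of objectives nor the tightness of the fairness requirement. It yields Pareto efficiency, and not only weak efficiency (Corollary~\ref{cor:pef}).
\item We remove the residual term and all inner-level assumptions from the two convergence theorems of~\cite{KFWM}, for a warm-started version of \texttt{PDO} with $K=1$. We also extend the global $O(1/T)$ bound from convex to invex objectives, which include equality of opportunity (Theorem~\ref{thm:loop} and Corollary~\ref{cor:eo}).
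\item We prove that the number of private parameters (Theorem~\ref{thm:hard}) and the rate $1/T^2$ (Proposition~\ref{prop:lower}) are both best possible. Table~\ref{tab} summarizes the outcome.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Private parameters of each group & none & intercept & intercept and one slope\\
\midrule
Equality of opportunity & NP-hard & $\Theta(1/T^2)$ & $\Theta(1/T^2)$\\
Disparate mistreatment & NP-hard & $\Theta(1/T^2)$ & $\Theta(1/T^2)$\\
Equalized odds & NP-hard & NP-hard & $\Theta(1/T^2)$\\
\bottomrule
\end{tabular}
\caption{Reaching the global Pareto frontier of logistic regression.}\label{tab}
\end{table}

\paragraph{Organization.} Section~\ref{sec:pef} sets up the problem and gives the convex reformulation. Section~\ref{sec:alg} presents the algorithms, Section~\ref{sec:conv} their rates, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:related} covers further related work. All proofs are in the appendix.

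\section{Pareto Efficient Fairness}\label{sec:pef}

Each training example has features $x\in\R^d$, a group $k\in[c]$ and a label $y\in\{\pm1\}$. It may also carry one further real feature $\xi$, which can be a coordinate of $x$. A model $w=(\theta,b,\beta)\in\R^d\times\R^c\times\R^c$ gives it the score
\[
\ip{\theta}{x}+b_k+\beta_k\xi .
\]
The \emph{margin} is $y$ times the score, and the example incurs the loss $\ell(\text{margin})$. The examples of group $k$ with label $\pm1$ form a \emph{cell}. We assume that all $2c$ cells are non-empty. Let $p_k^\pm$ be the fraction of the data in a cell and $f_k^\pm(w)$ its mean loss, and collect them in vectors $p,f(w)\in\R^{2c}$. The training loss is
\[
\cL(w)=\ip{p}{f(w)}+r(\theta),
\]
where $r$ is a regularizer or the indicator of a constraint set. Let $\cW=\{w:r(\theta)<\infty\}$. Norms are Euclidean and inequalities between vectors are componentwise.

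\begin{assumption}\label{a:loss}
The loss $\ell:\R\to[0,\infty)$ is convex, non-increasing and non-constant, with infimum $0$. The function $r:\R^d\to[0,\infty]$ is closed, proper and convex.
\end{assumption}

\begin{assumption}\label{a:private}
The intercepts $b_k$ are unconstrained. For equalized odds the slopes $\beta_k$ are unconstrained too, and $\xi$ is non-constant on each group. For the other two notions the slopes may be deleted from the model.
\end{assumption}

Assumption~\ref{a:loss} covers the logistic, hinge and squared hinge losses. Having the intercepts $b_k$ amounts to including the one-hot sensitive attribute as an unpenalized feature.

\subsection{Objectives and measures of efficiency}

Following~\cite{KFWM}, each fairness notion specifies a list of \emph{gaps}, indexed by pairs of groups $i<j$.
\begin{itemize}
\item \emph{Equality of opportunity:} $f_i^+-f_j^+$.
\item \emph{Equalized odds:} $f_i^+-f_j^+$ and $f_i^--f_j^-$.
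\item \emph{Disparate mistreatment:} $\bar f_i-\bar f_j$, where $\bar f_k=(p_k^+f_k^++p_k^-f_k^-)/(p_k^++p_k^-)$.
\end{itemize}
In each case the vector of gaps is $g(w)=\Gamma f(w)\in\R^{m-1}$ for a matrix $\Gamma$ with $\Gamma\one=0$. Given a convex penalty $\phi:\R\to[0,\infty)$, the objective vector is
\begin{equation}\label{eq:h}
h(w)=\big[\cL(w),\ \phi(g_1(w)),\ \dots,\ \phi(g_{m-1}(w))\big].
\end{equation}
It is non-convex in the simplest cases. Take equality of opportunity for two groups, the logistic loss, $\phi(s)=s^2$, and all parameters zero except $b_1$. The fairness objective $(\ell(b_1)-\ell(0))^2$ vanishes at $b_1=0$ and is positive and bounded for $b_1>0$.

\begin{definition}
The \emph{efficiency gap}~\cite{Benson} and the \emph{weak gap}~\cite{TFY} of $w\in\cW$ are
\[
\cE(w)=\sup_{w'\in\cW:\ h(w')\le h(w)}\ \sum_{i=1}^m\big(h_i(w)-h_i(w')\big),\qquad
U(w)=\sup_{w'\in\cW}\ \min_{i\in[m]}\big(h_i(w)-h_i(w')\big).
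\]
\end{definition}

A model is PEF exactly when $\cE(w)=0$, and $0\le U\le\cE/m$. The rates in~\cite{TFY} are stated for $U$. For fairness the distinction matters, because $U$ is small as soon as one penalty is small, whatever the loss.

\subsection{Reduction of the fairness notions to convex problems}

The private parameters allow us to raise the losses of one group without touching the other groups.

\begin{lemma}[Levelling]\label{lem:level}
Let Assumptions~\ref{a:loss} and~\ref{a:private} hold. For every $w\in\cW$ and every $z\ge f(w)$ there is a model $w^\natural=\mathrm{Level}(w,z)$, with the same $\theta$ as $w$, such that
\[
\Gamma f(w^\natural)=\Gamma z\qquad\text{and}\qquad \ip{p}{f(w^\natural)}\le\ip{p}{z}.
\]
\end{lemma}

The proof (Appendix~\ref{app:level}) finds $w^\natural$ by one scalar root search per group, or two nested ones for equalized odds.

We express a preference over the frontier by a closed convex function $\psi:\R^{m-1}\to[0,\infty]$ that is finite somewhere on the range of $\Gamma$. It can encode penalties on the gaps, hard caps, or both. The non-convex problem is to minimize
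\[
F_\psi(w)=\cL(w)+\psi(g(w)).
\]
Instead of charging a model for its losses, we charge it for the cheapest vector of losses to which it can be levelled:
\begin{equation}\label{eq:Q}
Q(u)=\min_{z\ge u}\ \ip{p}{z}+\psi(\Gamma z),\qquad C_\psi(w)=Q(f(w))+r(\theta).
\end{equation}

\begin{theorem}[Exact convex reformulation]\label{thm:exact}
Let Assumptions~\ref{a:loss} and~\ref{a:private} hold.
\begin{enumerate}
\item[(a)] The minimum defining $Q$ is attained. The function $Q$ is convex and non-decreasing, and $Q(u+s\one)=Q(u)+s$ for $s\in\R$. The function $C_\psi$ is convex.
\item[(b)] If $w\in\cW$ and $z$ attains $Q(f(w))$, then $F_\psi(\mathrm{Level}(w,z))\le C_\psi(w)\le F_\psi(w)$. In particular, $\inf F_\psi=\inf C_\psi$.
\item[(c)] The set $h(\cW)+\R^m_+$, whose minimal points form the Pareto frontier, is convex.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:exact}.\end{proof}

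For example, exact equality of opportunity corresponds to the indicator $\psi$ of $\{0\}$. In that case
$C_\psi=\big(\sum_kp_k^+\big)\max_kf_k^++\sum_kp_k^-f_k^-+r$.

\section{Learning PEF Classifiers}\label{sec:alg}

Algorithm~\ref{alg:acc} minimizes $C_\psi$ and levels the result once, at the end. Its loop is Nesterov's accelerated method with the inner functions linearized~\cite[Section~2.3]{Nesterov},~\cite{DN}. We write $Jf$ for the Jacobian of $f$.

\begin{algorithm}[h]
\caption{Accelerated Pareto descent with levelling}\label{alg:acc}
\begin{algorithmic}
\STATE \textbf{input} $w_0\in\cW$, $\psi$, $\Lambda$, $T$; set $v_0=w_0$ and $\tau_0=1$
\FOR{$t=0,\dots,T-1$}
\STATE $\tilde w_t=(1-\tau_t)w_t+\tau_tv_t$
\STATE $w_{t+1}=\arg\min_w\ Q\big(f(\tilde w_t)+Jf(\tilde w_t)(w-\tilde w_t)\big)+r(\theta)+\frac\Lambda2\|w-\tilde w_t\|^2$
\STATE $v_{t+1}=v_t+(w_{t+1}-\tilde w_t)/\tau_t$
\STATE let $\tau_{t+1}\in(0,1)$ solve $\tau_{t+1}^2=(1-\tau_{t+1})\tau_t^2$
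\ENDFOR
\STATE \textbf{return} $\hat w_T=\mathrm{Level}(w_T,z)$, where $z$ attains $Q(f(w_T))$
\end{algorithmic}
\end{algorithm}

Since the cells partition the data, one pass gives $f$ and $Jf$. The subproblem, which plays the role of the inner level, is a convex program that does not access the data. For $r=0$ and caps on the gaps it is a quadratic program. We assume that the subproblems and the final root searches are solved exactly.

Our second method applies to any differentiable vector $h$ on a Euclidean space. Let $G(w)=[\nabla h_1(w),\dots,\nabla h_m(w)]$, and let $\Pi$ be the projection onto the simplex $\Delta_m$. From any $w_0$ and $\alpha_0\in\Delta_m$, \emph{single-loop} \texttt{PDO} iterates
\begin{equation}\label{eq:loop}
d_t=G(w_t)\alpha_t,\qquad w_{t+1}=w_t-\eta d_t,\qquad \alpha_{t+1}=\Pi\big(\alpha_t-\rho\,G(w_t)^\top d_t\big).
\end{equation}
This is \texttt{PDO} with $K=1$, with the weights carried over between iterations and both variables updated simultaneously. Updates of this form appear in~\cite{CFYC,ZXZJ}.

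\section{Convergence Analysis}\label{sec:conv}

\subsection{Accelerated global convergence}

\begin{assumption}\label{a:smooth}
Every cell loss $f_k^\pm$ has a $\Lambda$-Lipschitz gradient.
\end{assumption}

For the logistic loss this holds with $\Lambda=\frac14\max(\|x\|^2+1+\xi^2)$, the maximum being over the examples.

\begin{theorem}[Non-convex fairness objectives]\label{thm:main}
Let Assumptions~\ref{a:loss}--\ref{a:smooth} hold. For each of the three fairness notions, any number of groups and any $T\ge1$, the output of Algorithm~\ref{alg:acc} satisfies
\[
F_\psi(\hat w_T)\le F_\psi(w^\circ)+\frac{2\Lambda\|w_0-w^\circ\|^2}{(T+1)^2}\qquad\text{for every }w^\circ\in\cW .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

To reach a chosen part of the frontier, fix caps $\gamma_j$ that some model meets, and a weight $\lambda\in[0,1]$. Set
\begin{equation}\label{eq:psi}
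\psi(g)=\lambda\sum_j\phi(g_j)\ \text{ if }\phi(g_j)\le\gamma_j\text{ for all }j,\qquad \psi(g)=\infty\ \text{ otherwise}.
\end{equation}

\begin{corollary}\label{cor:pef}
Under the assumptions of Theorem~\ref{thm:main} and with $\psi$ as in~\eqref{eq:psi}, the output meets all caps exactly, for every $T\ge1$. Moreover:
\begin{enumerate}
\item[(a)] If $\lambda=0$, then $\cL(\hat w_T)\le\cL(w^\circ)+2\Lambda\|w_0-w^\circ\|^2/(T+1)^2$ for every $w^\circ$ that meets the caps. Thus any PEF solution is matched at this rate by taking its penalties as the caps.
\item[(b)] If $\lambda>0$ and $w^*$ minimizes $F_\psi$, then $\cE(\hat w_T)\le2\Lambda\|w_0-w^*\|^2/(\lambda(T+1)^2)$.
\item[(c)] Let $\gamma_j=\phi(g_j(w_0))$, and let $w^\circ$ meet these caps with $\cL(w^\circ)\le\cL(w_0)-\delta$ for some $\delta>0$. If $\lambda\sum_j\gamma_j\le\delta/2$ and $(T+1)^2\ge4\Lambda\|w_0-w^\circ\|^2/\delta$, then $h(\hat w_T)\le h(w_0)$.
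\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
Part (a) allows zero gaps, and it needs no strictly feasible point or bound on multipliers. Parts (b) and (c) together give a nearly PEF model that is no worse than the initial one in any objective.
\end{remark}

\subsection{Single-loop Pareto descent}

The inner objective $\|G(w)\alpha\|^2$ is assumed to be strongly convex in~\cite{KFWM}. For equality of opportunity the matrix $G(w)$ has rank at most $c$, while $\Delta_m$ has dimension $\binom c2$. So for $c\ge4$ that assumption fails at every $w$. The next theorem does not use it. We also replace convexity by a quantitative form of Hanson's invexity~\cite{Hanson}.

\begin{definition}
The vector $h$ is \emph{$D$-invex} on a set $S$ if for all $w,w'\in S$ there is a vector $v$ with $\|v\|\le D$ and $h(w')\ge h(w)+G(w)^\top v$.
\end{definition}

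Convex objectives are $D$-invex on any set of diameter $D$, with $v=w'-w$.

\begin{theorem}[General objectives]\label{thm:loop}
Let $h$ be any differentiable objective vector on a Euclidean space, and let $S=\{w:h(w)\le h(w_0)+(\eta/\rho)\one\}$. Suppose that for each $w\in S$ we have $\|G(w)\|_{\rm op}\le M$, and every $\nabla h_i$ is $L$-Lipschitz on the ball of radius $\eta M$ about $w$. If $\eta L\le\frac12$ and $\rho M^2\le\frac12$, then the iterates~\eqref{eq:loop} stay in $S$, and for every $T\ge1$:
\begin{enumerate}
\item[(a)] $\displaystyle\frac1T\sum_{t<T}\|d_t\|^2\le\frac{2\ip{\alpha_0}{h(w_0)-h(w_T)}}{\eta T}$;
\item[(b)] if every $h_i$ is convex, then $\displaystyle\min_i\big(h_i(w_T)-h_i(w')\big)\le\frac{\|w_0-w'\|^2}{2\eta T}$ for every $w'$;
\item[(c)] if $h$ is $D$-invex on $S$, then $\displaystyle U(w_T)\le\frac{2D^2}{\eta T}$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:loop}.\end{proof}

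\begin{remark}
The bounds in (a) and (b) have the form of the first terms in Theorems~3 and~2 of~\cite{KFWM}, and the second terms are gone. Part (a) is essentially known: it comes from comparing with a fixed weight vector, as in~\cite{CFYC,ZXZJ,CMJ}. Parts (b) and (c) come from comparing with each past iterate $\alpha_t$, which gives global bounds on the last iterate.
\end{remark}

\begin{proposition}\label{prop:invex}
Consider equality of opportunity without slopes, under Assumptions~\ref{a:loss}--\ref{a:smooth}. Suppose that $\ell,r,\phi$ are finite and continuously differentiable, and that $\ell'<0$. On any compact set $S$, the vector~\eqref{eq:h} is $D$-invex with
\[
D=\operatorname{diam}S+\frac{\sqrt c\,\Lambda(\operatorname{diam}S)^2}{2\kappa},\qquad
\kappa=\min_{w\in S,\ k\in[c]}\Big|\frac{\partial f_k^+}{\partial b_k}(w)\Big|>0 .
\]
\end{proposition}

\begin{corollary}\label{cor:eo}
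In the setting of Proposition~\ref{prop:invex}, every Pareto stationary point $w$ has $U(w)=0$. Suppose also that $r$ is coercive and that $\nabla r$ and $\phi'$ are locally Lipschitz. Then for all small enough $\eta=\rho$, single-loop \texttt{PDO} satisfies $U(w_T)=O(1/T)$. If it is run on the objectives $h_i+\zeta\sum_jh_j$ for a fixed $\zeta>0$, again with small enough $\eta=\rho$, then $\cE(w_T)=O(1/T)$.
\end{corollary}
\begin{proof}Both statements are proved in Appendix~\ref{app:invex}.\end{proof}

In particular, for ridge-regularized logistic regression with group intercepts, plain Pareto descent on the non-convex objectives converges globally, with no levelling step.

\section{Lower Bounds}\label{sec:lower}

We first show that the private parameters in Assumption~\ref{a:private} cannot be reduced.

\begin{theorem}[Hardness]\label{thm:hard}
Let $\ell$ be the logistic loss, let $c=2$, and let $r$ be the indicator of a box containing the origin. There are absolute constants $\delta,\epsilon_0>0$ for which it is NP-hard to distinguish the following two cases:
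\begin{enumerate}
\item[(i)] some model with all gaps zero has loss at most $\delta$;
\item[(ii)] every model with all gaps in $[-\epsilon_0,\epsilon_0]$ has loss greater than $2\delta$.
\end{enumerate}
This holds for all three notions when there are no slopes and $b_1=b_2$ is imposed. It holds for equalized odds when $b_1,b_2$ are free and there are no slopes. The norms of the features and the sides of the box are bounded by absolute constants.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

The rate in Theorem~\ref{thm:main} is also optimal. The argument is the classical resisting oracle~\cite{NY}, which Ouyang and Squires~\cite{OS} applied to logistic regression. We check that it survives separate access to each cell.

\begin{proposition}\label{prop:lower}
There is a constant $c_0>0$ such that the following holds for the logistic loss and each fairness notion. Consider any deterministic method that queries $(f,Jf)$ at $T\ge1$ points and outputs a model $\hat w$. There is an instance satisfying Assumptions~\ref{a:loss}--\ref{a:smooth}, with $c=2$, $r=0$ and $\Lambda=5$, and a model $w^\circ$ with $\|w^\circ\|\le1$ and zero gaps, such that $\cL(\hat w)\ge\cL(w^\circ)+c_0/T^2$.
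\end{proposition}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\section{Additional Related Work}\label{sec:related}

\paragraph{Post-processing.} Adjusting the predictions of each group to equalize error rates goes back to Hardt et al.~\cite{Hardt}, and Lemma~\ref{lem:level} is a deterministic analogue for losses. Liang et al.~\cite{Liang} describe how access to group identity simplifies the frontier of unrestricted decision rules. Woodworth et al.~\cite{Woodworth} show that correcting a predictor trained without regard to fairness can be far from optimal. They also give evidence of intractability for equalized odds in terms of $0$--$1$ errors. In Theorem~\ref{thm:exact} the shared parameters are trained on an objective that anticipates the correction, which is why nothing is lost.

\paragraph{Pareto fairness.} Martinez et al.~\cite{Martinez} and Tanji et al.~\cite{Tanji} select a fair model among those that are Pareto efficient for the vector of group losses. That is a different order from the one induced by~\eqref{eq:h}, in which the gaps are objectives.

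\paragraph{Hidden convexity and acceleration.} Global rates for scalar problems that become convex after a change of variables are studied in~\cite{FHH}. Proposition~\ref{prop:invex} is in that spirit, with $f_k^+$ replacing $b_k$ as a coordinate. The analysis of the loop in Algorithm~\ref{alg:acc} is standard, and the cost of such subproblems with a low-dimensional dual is studied in~\cite{LLK}. What is new in Theorem~\ref{thm:main} is that the loop solves the non-convex fairness problem globally.

\section{Conclusions \& Future Work}\label{sec:conc}

For linear models, the guarantee of Pareto stationarity can be replaced by global Pareto efficiency at the optimal rate $1/T^2$, provided each group has one or two parameters of its own. With fewer, the problem is NP-hard.

The results have limits. The classifier uses the sensitive attribute at prediction time. As in~\cite{KFWM}, gaps are measured by the training loss and not by $0$--$1$ errors. For equalized odds and disparate mistreatment, levelling can make a group worse off, since those objectives reward equality itself. Overlapping groups and stochastic gradients are not covered, and are natural next steps.

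\appendix
\section{Missing Proofs}

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

By Assumption~\ref{a:loss}, $\ell$ is continuous, tends to $\infty$ at $-\infty$, and tends to $0$ at $+\infty$. Fix $\theta$. The pair $(b_k,\beta_k)$ affects only $f_k^+$ and $f_k^-$, so we treat each group separately. As $b_k$ decreases to $-\infty$, $f_k^+$ increases to $\infty$ and $f_k^-$ does not increase.

\emph{Equality of opportunity.} Lower $b_k$ until $f_k^+=z_k^+$. We still have $f_k^-\le z_k^-$. The gaps depend only on the $f_k^+$, so both conclusions follow.

\emph{Disparate mistreatment.} The quantity $p_k^+f_k^++p_k^-f_k^-$ starts at or below $p_k^+z_k^++p_k^-z_k^-$ and tends to $\infty$ as $b_k\to-\infty$. Lower $b_k$ until the two are equal. The gaps and the total loss depend only on these quantities.

\emph{Equalized odds.} We arrange $f_k^\pm=z_k^\pm$. Write $f_k^\pm(b,\beta)$ for the cell losses as functions of the two private scalars, and put
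\[
B(\beta)=\min\{b:\ f_k^+(b,\beta)\le z_k^+\}.
\]
The set on the right is closed and bounded below. If $z_k^+>0$, it is non-empty because $\ell\to0$. If $z_k^+=0$, then $f_k^+(w)=0$, so $\ell$ vanishes on a half-line and the set is again non-empty. Thus $B$ is finite, and $f_k^+(B(\beta),\beta)=z_k^+$ by continuity. The epigraph of $B$ is the convex set $\{f_k^+\le z_k^+\}$. Hence $B$ is convex on $\R$, and so continuous.

Let $N(\beta)=f_k^-(B(\beta),\beta)$. At the current slope $B(\beta_k)\le b_k$, so $N(\beta_k)\le z_k^-$. Since $\xi$ is non-constant on the group, the group contains a positive example $(x,\xi)$ and a negative example $(x',\xi')$ with $\xi\ne\xi'$. Their margins add up to
\[
\ip{\theta}{x-x'}+\beta(\xi-\xi'),
\]
whatever the intercept. This tends to $-\infty$ as $\beta$ tends to one of $\pm\infty$. The smaller of the two margins then tends to $-\infty$, so $z_k^++N(\beta)\to\infty$. By the intermediate value theorem, $N(\beta)=z_k^-$ for some $\beta$. Take $(B(\beta),\beta)$ as the new private parameters. \qed

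\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

(a) Choose $z^\circ$ with $\psi(\Gamma z^\circ)<\infty$. Since $\Gamma\one=0$, the vector $z^\circ+s\one$ is feasible with finite cost for large $s$. Since $p>0$ and $\psi\ge0$ is closed, the sublevel sets of the cost within $\{z\ge u\}$ are compact. So the minimum is attained.

The function $Q$ is convex because it is a partial minimum of a jointly convex function. It is non-decreasing because the feasible set shrinks as $u$ grows. Substituting $z+s\one$ for $z$ and using $\ip{p}{\one}=1$ gives the shift identity. Each component of $f$ is convex, so $Q\circ f$ and $C_\psi$ are convex.

(b) Taking $f(w)$ as a candidate in~\eqref{eq:Q} gives $C_\psi(w)\le F_\psi(w)$. If $z$ is the minimizer, Lemma~\ref{lem:level} gives
\[
F_\psi(w^\natural)\le\ip{p}{z}+r(\theta)+\psi(\Gamma z)=C_\psi(w).
\]

(c) Let $w,w'\in\cW$ and $s\in[0,1]$. Put $\bar w=sw+(1-s)w'$ and $z=sf(w)+(1-s)f(w')$. Then $z\ge f(\bar w)$. The model $\mathrm{Level}(\bar w,z)$ has gaps $sg(w)+(1-s)g(w')$ and loss at most $s\cL(w)+(1-s)\cL(w')$. By convexity of $\phi$, its objective vector is at most $sh(w)+(1-s)h(w')$. \qed

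\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:pef}}\label{app:main}

Write $C=C_\psi$ and $C_t(w)=Q\big(f(\tilde w_t)+Jf(\tilde w_t)(w-\tilde w_t)\big)+r(\theta)$. Convexity and smoothness of the cell losses give
\[
0\le f(w)-f(\tilde w_t)-Jf(\tilde w_t)(w-\tilde w_t)\le\tfrac\Lambda2\|w-\tilde w_t\|^2\,\one .
\]
By monotonicity of $Q$ and the shift identity,
\[
C_t(w)\le C(w)\le C_t(w)+\tfrac\Lambda2\|w-\tilde w_t\|^2 .
\]
This is the step at which all dependence on $\psi$ disappears. The right-hand side is $\Lambda$-strongly convex in $w$ and is minimized at $w_{t+1}$. Hence, for all $w$,
\[
C(w_{t+1})\le C(w)+\tfrac\Lambda2\big(\|w-\tilde w_t\|^2-\|w-w_{t+1}\|^2\big).
\]
Take $w=(1-\tau_t)w_t+\tau_tw^\circ$. Then $w-\tilde w_t=\tau_t(w^\circ-v_t)$ and $w-w_{t+1}=\tau_t(w^\circ-v_{t+1})$. With $e_t=C(w_t)-C(w^\circ)$, convexity of $C$ gives
\[
\frac{e_{t+1}}{\tau_t^2}+\frac\Lambda2\|w^\circ-v_{t+1}\|^2\le\frac{1-\tau_t}{\tau_t^2}\,e_t+\frac\Lambda2\|w^\circ-v_t\|^2 .
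\]
The coefficient of $e_t$ is $0$ for $t=0$ and $1/\tau_{t-1}^2$ for $t\ge1$. Telescoping gives $e_T\le\frac\Lambda2\tau_{T-1}^2\|w^\circ-w_0\|^2$. Also $1/\tau_{t+1}=\frac12+\sqrt{\frac14+\tau_t^{-2}}\ge\frac12+1/\tau_t$, so $\tau_{T-1}\le2/(T+1)$. Finally, Theorem~\ref{thm:exact}(b) gives $F_\psi(\hat w_T)\le C(w_T)$ and $C(w^\circ)\le F_\psi(w^\circ)$. This proves Theorem~\ref{thm:main}.

For the corollary, $F_\psi(\hat w_T)$ is finite, so $\hat w_T$ meets the caps. Part (a) is the theorem with $\lambda=0$. For (b), any $w'$ with $h(w')\le h(\hat w_T)$ also meets the caps. Since $\lambda\le1$,
\[
\lambda\sum_i\big(h_i(\hat w_T)-h_i(w')\big)\le F_\psi(\hat w_T)-F_\psi(w')\le F_\psi(\hat w_T)-F_\psi(w^*),
\]
and the theorem bounds the right-hand side. For (c), the caps take care of the fairness objectives, and
\[
\cL(\hat w_T)\le F_\psi(\hat w_T)\le\cL(w^\circ)+\lambda\sum_j\gamma_j+\delta/2\le\cL(w_0).\eqno\qed
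\]

\subsection{Proof of Theorem~\ref{thm:loop}}\label{app:loop}

For $\alpha\in\Delta_m$ define $V_t(\alpha)=\ip{\alpha}{h(w_t)}+\frac{\eta}{2\rho}\|\alpha_t-\alpha\|^2$. Suppose $w_t\in S$ and write $G_t=G(w_t)$. The step has length $\eta\|d_t\|\le\eta M$, so smoothness and $\eta L\le\frac12$ give
\[
\ip{\alpha}{h(w_{t+1})}\le\ip{\alpha}{h(w_t)}-\eta\ip{G_t\alpha}{d_t}+\tfrac\eta4\|d_t\|^2 .
\]
Since $\Pi$ is non-expansive and $\rho M^2\le\frac12$,
\[
\|\alpha_{t+1}-\alpha\|^2\le\|\alpha_t-\alpha\|^2-2\rho\|d_t\|^2+2\rho\ip{G_t\alpha}{d_t}+\tfrac\rho2\|d_t\|^2 .
\]
Multiply the second inequality by $\eta/(2\rho)$ and add it to the first. The cross terms cancel, and
\begin{equation}\label{eq:lyap}
V_{t+1}(\alpha)\le V_t(\alpha)-\tfrac\eta2\|d_t\|^2\qquad\text{for every }\alpha\in\Delta_m .
\end{equation}
Take $\alpha$ to be the $i$th vertex, and recall that $\Delta_m$ has squared diameter at most $2$. Inductively, $h_i(w_{t+1})\le V_0(\alpha)\le h_i(w_0)+\eta/\rho$. So all iterates lie in $S$, and~\eqref{eq:lyap} holds for every $t$.

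Now fix $t<T$ and sum~\eqref{eq:lyap} from $t$ to $T-1$ with $\alpha=\alpha_t$. The quadratic term in $V_t(\alpha_t)$ vanishes, so
\begin{equation}\label{eq:tail}
\ip{\alpha_t}{h(w_t)-h(w_T)}\ge\frac\eta2\sum_{s=t}^{T-1}\|d_s\|^2 .
\end{equation}
The case $t=0$ is (a).

For (b) and (c), fix $w'$ and let $u=\min_i(h_i(w_T)-h_i(w'))$. We may assume $u>0$, and then $w'\in S$. Put $a_t=u+\frac\eta2\sum_{s=t}^{T-1}\|d_s\|^2$, so that $a_T=u$. By~\eqref{eq:tail},
\[
\ip{\alpha_t}{h(w_t)-h(w')}\ge a_t\qquad(t<T).
\]
In the convex case this gives $\ip{d_t}{w_t-w'}\ge u+\frac\eta2\|d_t\|^2$. Hence $\|w_{t+1}-w'\|^2\le\|w_t-w'\|^2-2\eta u$, and summing over $t$ proves (b).

In the invex case it gives $a_t\le D\|d_t\|$. Therefore
\[
a_t-a_{t+1}=\frac\eta2\|d_t\|^2\ge\frac{\eta a_t^2}{2D^2}\ge\frac{\eta a_ta_{t+1}}{2D^2}.
\]
Dividing by $a_ta_{t+1}$ and summing gives $1/u\ge\eta T/(2D^2)$, which proves (c). \qed

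\subsection{Proofs of Proposition~\ref{prop:invex} and Corollary~\ref{cor:eo}}\label{app:invex}

Let $w,w'\in S$, and put
\[
B_k=f_k^+(w')-f_k^+(w)-\ip{\nabla f_k^+(w)}{w'-w},\qquad\kappa_k=-\frac{\partial f_k^+}{\partial b_k}(w)\ge\kappa .
\]
Then $0\le B_k\le\frac\Lambda2\|w'-w\|^2$. Let $v$ be $w'-w$ with $B_k/\kappa_k$ subtracted from its $b_k$ coordinate, for each $k$. Then $\|v\|\le D$, and by construction
\[
\ip{\nabla f_k^+(w)}{v}=f_k^+(w')-f_k^+(w).
\]
So the linearization along $v$ of every gap is exact. Convexity of $\phi$ then gives the invexity inequality for every fairness objective.

Since $\partial f_k^-/\partial b_k\ge0$ and $f_k^-$ is convex,
\[
\ip{\nabla f_k^-(w)}{v}\le\ip{\nabla f_k^-(w)}{w'-w}\le f_k^-(w')-f_k^-(w).
\]
The $\theta$ component of $v$ is $\theta'-\theta$, so the corresponding inequality holds for $r$ as well. Adding these relations with the weights $p$ gives $\cL(w')\ge\cL(w)+\ip{\nabla\cL(w)}{v}$. This proves the proposition.

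For the corollary, let $G(w)\alpha=0$ with $\alpha\in\Delta_m$. Applying the proposition to $S=\{w,w'\}$ gives $\ip{\alpha}{h(w')}\ge\ip{\alpha}{h(w)}$ for every $w'$. Hence $U(w)=0$.

If $r$ is coercive, a bound on $\cL$ bounds $\theta$. It then bounds $b$, because each group has both labels. So $S=\{h\le h(w_0)+\one\}$ is compact. On its closed unit neighborhood the gradients are bounded and Lipschitz. Theorem~\ref{thm:loop}(c) therefore applies for all small enough $\eta=\rho$.

The objectives $\tilde h_i=h_i+\zeta\sum_jh_j$ are invex with the same vectors $v$. Their sublevel sets are compact because $\tilde h_1\ge\cL$. So the weak gap $\tilde U(w_T)$ of $\tilde h$ is $O(1/T)$. If $h(w')\le h(w_T)$, then $\tilde h_i(w_T)-\tilde h_i(w')\ge\zeta\sum_j(h_j(w_T)-h_j(w'))$ for every $i$. Thus $\cE(w_T)\le\tilde U(w_T)/\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

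We use the gap version of Max-Cut~\cite{Hastad}. There are constants $0<\mu_0<\mu_1<1$ for which it is NP-hard to decide whether a multigraph $([n],E)$ has a cut with at least $\mu_1|E|$ edges or has only cuts with at most $\mu_0|E|$ edges.

Let $A(u)=|E|^{-1}\sum_{\{i,j\}\in E}\cosh(u_i-u_j)$. This function is convex, so its maximum over $[-1,1]^n$ is attained at a vertex. The maximum equals $1+\mu(\cosh2-1)$, where $\mu$ is the largest fraction of edges in a cut. Put $A_q=1+\mu_q(\cosh2-1)$ for $q=0,1$, and fix a rational $\nu$ with $\log A_0<\nu<\log A_1$. Let $M$ be a large integer depending only on these constants, and set $\delta=e^{-M}$ and $\epsilon_0=\delta/M$.

\emph{The instance.} Let $\theta=(u,z)$ range over the box $[-1,1]^n\times[0,M]$, and let $e_i$ be the unit vectors of $\R^n$. For each edge $\{i,j\}$, sign $\sigma\in\{\pm1\}$ and label $y\in\{\pm1\}$, create two examples with label $y$:
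\[
\text{in group 1,}\quad x=y\,\big(\sigma(e_i-e_j),\ 1+\nu/M\big);\qquad\text{in group 2,}\quad x=y\,(0,\ 1).
\]
All four cells have weight $\frac14$. The margins are $(1+\nu/M)z+\sigma(u_i-u_j)+yb_1$ in group~1 and $z+yb_2$ in group~2. For $\ell(s)=\log(1+e^{-s})$ we use the inequalities
\begin{equation}\label{eq:logistic}
\frac{e^{-s}}{1+e^{-s}}\le\ell(s)\le e^{-s}\le\ell(s)e^{\ell(s)} .
\end{equation}

\emph{A large cut gives (i).} Take $z=M$ and $b=0$. Then $f_2^\pm=\ell(M)\le\delta$, and $f_1^+=f_1^-$ for every $u$. At $u=0$ we have $f_1^\pm=\ell(M+\nu)<\ell(M)$. At the vertex given by the cut, all margins are at least $M-2$. So by~\eqref{eq:logistic}, for large $M$,
\[
f_1^\pm\ge\frac{\delta e^{-\nu}A_1}{1+e^{2-M}}>\delta\ge\ell(M).
\]
At some point of the segment between these two values of $u$, all four cell losses equal $\ell(M)$. This gives (i) for every notion.

\emph{Small cuts give (ii).} Suppose that a model has $\cL\le2\delta$ and all gaps in $[-\epsilon_0,\epsilon_0]$. Every cell loss is then at most $8\delta$. By~\eqref{eq:logistic}, $f_2^\pm\ge e^{-8\delta}e^{-z\mp b_2}$, and so
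\begin{equation}\label{eq:prod}
f_2^+f_2^-\ge e^{-16\delta}e^{-2z}\ge e^{-16\delta}\delta^2 .
\end{equation}
For large $M$ it follows that $f_2^\pm\ge\delta/16$, that is, $\epsilon_0\le(16/M)f_2^\pm$. On the other hand, \eqref{eq:logistic} and $A(u)\le A_0$ give
\[
f_1^\pm\le A_0\,e^{-(1+\nu/M)z\mp b_1}\le\varrho\,e^{\pm(b_2-b_1)}f_2^\pm,\qquad\text{where }\varrho=A_0e^{8\delta-\nu z/M}.
\]
If $b_1=b_2$, then $f_1^\pm\le\varrho f_2^\pm$ for both signs. The gap condition of any of the three notions then forces $\varrho\ge1-16/M$. If $b_1\ne b_2$, the inequality $f_1^\pm\le\varrho f_2^\pm$ still holds for one of the two signs. Equalized odds constrains both signs, so it forces the same bound. Therefore
\[
\frac zM\le\frac{\log A_0+8\delta-\log(1-16/M)}{\nu}\le1-\zeta
\]
for large $M$, where $\zeta=\frac12\big(1-(\log A_0)/\nu\big)>0$. The first inequality in~\eqref{eq:prod} now gives $64\delta^2\ge e^{-16\delta}e^{2\zeta M}\delta^2$, which is false for large $M$. \qed

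\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $q_1,\dots,q_{T+1}$ be orthonormal vectors in $\R^{2T+2}$, to be chosen below. Let $X$ be the multiset of size $2T+3$ consisting of the vectors $\pm\sqrt T(q_j-q_{j+1})$ for $j\le T$, two copies of $\sqrt Tq_1$, and one copy of $-\sqrt Tq_1$. For each $x\in X$ and $y,\xi\in\{\pm1\}$, both groups contain an example with features $yx$, extra feature $\xi$ and label $y$. Its margin is $\ip{\theta}{x}+y(b_k+\beta_k\xi)$.

The mean of $xx^\top$ over $X$ has norm at most $11T/(2T+3)\le5.5$. Since $\ell''\le\frac14$, the cell losses are smooth with constant $\frac14\cdot3\cdot5.5\le5$.

After the $t$th query, choose $q_t$ orthogonal to $q_1,\dots,q_{t-1}$ and to the $\theta$ components of the first $t$ queries. Treat the output as query $T+1$. At query $t$, the two vectors $\pm\sqrt T(q_j-q_{j+1})$ with $j\ge t$ are orthogonal to $\theta$, and their contributions to the $\theta$ gradient cancel within each cell. So the answer depends only on $q_1,\dots,q_t$, and the construction is consistent. The output satisfies $\ip{\hat\theta}{q_{T+1}}=0$.

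Let $a=\sqrt T\ip{\hat\theta}{q_1}$ and $H(a)=2\ell(a)+\ell(-a)$. The function $H$ is strictly convex and is minimized at $\log2$. The numbers $\sqrt T\ip{\hat\theta}{q_j-q_{j+1}}$ add up to $a$, and $\ell(s)+\ell(-s)=2\log(2\cosh(s/2))$. Jensen's inequality, applied first over $y$ and then over $j$, gives
\[
(2T+3)\,\cL(\hat w)\ge2T\log2+2T\log\cosh\frac a{2T}+H(a).
\]
Let $w^\circ$ have $\theta^\circ=\frac{\log2}{\sqrt T}\sum_jq_j$ and zero private parameters. It has zero gaps, $\|w^\circ\|^2\le2(\log2)^2<1$, and $(2T+3)\cL(w^\circ)=2T\log2+H(\log2)$.

If $a\le\frac12\log2$, then $H(a)-H(\log2)$ is at least a positive absolute constant. Otherwise $2T\log\cosh\frac a{2T}$ is at least a positive absolute constant divided by $T$. In both cases $\cL(\hat w)-\cL(w^\circ)\ge c_0/T^2$. \qed

\end{document}
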